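# Minimax Shrinkage Towards a Target Chosen from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal mean is to be estimated under squared-error loss, the covariance being the identity. Stein's theorem requires the shrinkage target to be fixed in advance. This article asks when minimaxity survives if the target is picked from a closed set $A$ after the data are seen, by an arbitrary rule. Among estimators that apply one spherically symmetric shrinkage function about the chosen target, a nontrivial one that is minimax for every rule exists if and only if $p-w(A)>2$, where $w(A)$ is the Gaussian width of $A$. For a single point this is Stein's condition $p\ge3$. For the positive-part Stein estimator, $w(A)\le(p-2)/2$ is necessary, and it is sufficient when it holds with a margin of an absolute constant times the radius of $A$. For balls, the smallest attainable risk at a correct target is found to first order as $p\to\infty$. For selection among affine subspaces of codimension at least three, an exponential form of Stein's inequality shows that the risk exceeds $p$ by at most eight times the mutual information between the data and the choice.

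*AMS subject classifications.* Primary 62C20; secondary 62C15, 62J07.

*Key words and phrases.* Admissibility, Gaussian width, multiple shrinkage, mutual information, post-selection estimation, Stein estimator.

## 1. Introduction

Suppose that we observe

$$Y=\theta+Z,\qquad Z\sim N_p(0,I),\tag{1.1}$$

and judge an estimator $\delta$ of $\theta\in R^p$ by its risk $R(\theta,\delta)=E_\theta\|\delta-\theta\|^2$. The maximum likelihood estimator $Y$ is minimax with constant risk $p$. Thus $\delta$ is minimax exactly when $R(\theta,\delta)\le p$ for all $\theta$. For $p\ge3$, Stein (1956) and James and Stein (1961) showed that $Y$ can be improved by shrinking it towards any fixed $v\in R^p$. The usual choice is the positive-part estimator

$$\delta_v^S(Y)=Y+g^S(Y-v),\qquad g^S(x)=-\frac{(p-2)\,x}{\max(\|x\|^2,\,p-2)}.\tag{1.2}$$

The gain is large only when $v$ is near $\theta$, so one would like to look at the data before choosing $v$. George (1986) started from the premise that this is not allowed. He replaced the choice among targets $v_1,\dots,v_K$ by a mixture $\sum_k\rho_k(Y)\delta^S_{v_k}(Y)$, and found particular weights $\rho_k$ that make it minimax wherever the targets lie.

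Other minimaxity results for data-dependent targets or weights also concern a specified rule. Examples are projection onto a convex set [Bock (1982), Kuriki and Takemura (2000)] and posterior weighting under a proper prior [Bhagwat, Strawderman and George (2026)]. Risk bounds are available for further specified rules [see Leung and Barron (2006), Srinath and Venkataramanan (2018) and Tibshirani and Rosset (2019)]. In the opposite direction, Perlman and Chaudhuri (2012) showed that basing the target on the data can reverse the Stein effect.

In practice the rule is often not specified at all. The statistician inspects the data, tries several fits and keeps one. We therefore ask for a guarantee that holds for *every* way of picking the target from a set $A$, as Berk et al. (2013) did for confidence intervals after model selection. The answer depends on the Gaussian width

$$w(A)=E\sup_{v\in A}Z'v.\tag{1.3}$$

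Our main result is that, for spherically symmetric shrinkage about the chosen target, the Stein effect survives arbitrary selection from $A$ if and only if

$$p-w(A)>2.\tag{1.4}$$

In this sense the freedom to choose costs exactly $w(A)$ dimensions. The criterion holds for every $p$ and every nonempty closed $A$. It settles the boundary case, and it assumes no smoothness or monotonicity of the shrinkage function.

The permitted freedom is large. For example, suppose that $K$ targets differ from a common center by at most one standard deviation per coordinate, in root mean square. Then, for fixed $c<1/8$ and large $p$, the unmodified estimator (1.2) stays minimax under every choice among $K\le e^{cp}$ such targets. So does every mixture of these estimators, whatever its weights.

Section 2 proves the criterion (1.4). Section 3 treats the estimator (1.2), and finds the best risk attainable at a correct target when $A$ is a high-dimensional ball. Section 4 treats unrestricted families of points and subspaces, where exact minimaxity can fail, and bounds the excess risk. Section 5 extends (1.4) to spherically symmetric errors.

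## 2. Selection-proof shrinkage

A *shrinkage function* is a Borel map $g:R^p\to R^p$. It defines the estimators

$$\delta_v(Y)=Y+g(Y-v),\qquad v\in R^p.$$

We call $g$ *spherical* if $g(Qx)=Qg(x)$ for all $x$ and all orthogonal $Q$. In that case $g(x)$ is a multiple of $x$, and $\|g(x)\|$ depends only on $\|x\|$. We call $g$ *trivial* if $g=0$ a.e.

Throughout, $A\subset R^p$ is nonempty and closed. A *selection rule* is a Borel map $\hat v:R^p\to A$. We say that $g$ is *selection-proof on* $A$ if $\delta_{\hat v(Y)}(Y)$ is minimax for every selection rule. Rules that also use independent randomization are then covered, by conditioning.

Both this property and $w(A)$ are unchanged when $A$ is translated, and $w(A)$ is finite exactly when $A$ is bounded. We write

$$L_v=\|\delta_v-\theta\|^2-\|Y-\theta\|^2=2Z'g(Y-v)+\|g(Y-v)\|^2\tag{2.1}$$

for the excess loss, and $H_x=I-2xx'/\|x\|^2$ for the reflection along $x\ne0$.

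**THEOREM 1.** *There is a nontrivial spherical shrinkage function that is selection-proof on $A$ if and only if $w(A)<p-2$. In that case, for any $0<a<2(p-2-w(A))$ and all sufficiently large $N$, the function*

$$g(x)=-\frac{a\,x}{N^2+\|x\|^2}\tag{2.2}$$

*gives risk less than $p$ for every $\theta$ and every selection rule.*

For two targets at distance $d$ we have $w(A)=d/\sqrt{2\pi}$, so the condition is $d<\sqrt{2\pi}\,(p-2)$. For a ball of radius $r$, or for the sphere in Example 1 of George (1986), it is $rE\|Z\|<p-2$.

In both halves of the proof, $N\ge1$ and

$$\tau(x)=(N^2+\|x\|^2)^{1/2}.$$

Moving $x$ by $z$ changes $\tau$ by a factor of at most $1+\|z\|$.

### 2.1. Construction below the threshold

**PROOF OF SUFFICIENCY.** We use the expansion of Stein (1956), keeping track of the target. For (2.2),

$$Dg(\theta)=-a\tau^{-2}J,\qquad J=I-2\theta\theta'/\tau^2,\qquad \tau=\tau(\theta).$$

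Also $\|g\|\le a/\tau$ and $\|D^2g\|\le C\tau^{-3}$ everywhere, with $C$ free of $N$. Since $A$ is bounded, Taylor's formula gives, for all $v\in A$,

$$L_v\le 2Z'g(\theta)+\tau^{-2}\left[a^2-2aZ'JZ+2aZ'Jv\right]+C\tau^{-3}(1+\|Z\|)^6,\tag{2.3}$$

where $C$ depends only on $p$, $a$ and $A$.

Now $EZ'JZ=\operatorname{tr}J\ge p-2$. The matrix $J$ is a convex combination of $I$ and a reflection, both of which preserve the law of $Z$. Hence $E\sup_{v\in A}Z'Jv\le w(A)$, and

$$E\sup_{v\in A}L_v\le-\tau^{-2}\left[a\{2(p-2-w(A))-a\}-C/N\right].$$

For large $N$ this is negative for every $\theta$. □

### 2.2. Impossibility at and above the threshold

The converse is an admissibility statement, and we use the method of Blyth (1951), with a prior on both the parameter and the selection rule. Two kinds of rule appear. The first aligns the target with the noise reflected along $\theta$. When $w(A)\ge p-2$, this makes the problem behave like a two-dimensional one far from $A$. The second chooses between just two targets. It penalizes variation in $g$, and absorbs the remainder terms left by the first.

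Let $p\ge3$ and $0<\varepsilon<1$, and put

$$T=e^{1/\varepsilon^2},\qquad \eta=\tau^{-\varepsilon}(1+\tau/T)^{-3},\qquad m=\tau^{2-p}\eta,\qquad \beta=\frac{\varepsilon}{\tau}+\frac3{T+\tau}.$$

The function $m$ is integrable, and moving $x$ by $z$ changes it by a factor of at most $(1+\|z\|)^{p+2}$. We have $\|\nabla\eta\|\le\beta\eta$, and $\|D^j\eta\|\le C\tau^{-j}\eta$ for $j=1,2$. As $\varepsilon\to0$ with $N$ fixed, $\eta\to1$ pointwise and

$$\int\beta^2m\,dx\le C\int_1^\infty s^{1-\varepsilon}(1+s/T)^{-3}\left(\varepsilon^2s^{-2}+T^{-2}\right)ds\le C(\varepsilon+T^{-\varepsilon})\to0.\tag{2.4}$$

**LEMMA 1.** *Let $f:R^p\to[0,\infty)$ and $h:R^p\to R^p$ be twice continuously differentiable, with*

$$\|D^jf\|\le C_1\tau^{-j}m,\qquad \|D^jh\|\le C_1\tau^{-j},\qquad j=0,1,2.$$

*If $N\ge2C_1$, the image of $f(\theta)\,d\theta$ under $\theta\mapsto\theta+z-h(\theta)$ has density*

$$f-z'\nabla f+\operatorname{div}(fh)+O\!\left((1+\|z\|)^{p+6}\tau^{-2}m\right),\tag{2.5}$$

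*where the implied constant depends only on $p$ and $C_1$.*

**PROOF.** Since $\|Dh\|\le1/2$, the map $\theta\mapsto y=\theta-h(\theta)$ is a diffeomorphism, and $\theta=y+h(y)+O(\tau^{-1})$. Therefore

$$f(\theta)=f(y)+h(y)'\nabla f(y)+O(\tau^{-2}m),\qquad \frac1{\det(I-Dh(\theta))}=1+\operatorname{div}h(y)+O(\tau^{-2}).$$

The density at $y$ is the product, which is $f+\operatorname{div}(fh)+O(\tau^{-2}m)$. Now put $y=x-z$ and expand about $x$. Both $D^2f$ and $\nabla\operatorname{div}(fh)$ are $O(\tau^{-2}m)$, which gives (2.5). □

**PROOF OF NECESSITY.** Let $g$ be spherical and selection-proof on $A$, with $w(A)\ge p-2$. If $p\le2$, then $Y$ is admissible [Stein (1956)]. By strict convexity of the loss it is the only minimax estimator, so $g$ is trivial.

Let $p\ge3$. After a translation, $A$ contains $0$ and a point $e\ne0$. Below, $c$ and $C$ are positive constants that do not depend on $N$ or $\varepsilon$.

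For fixed $\theta$, any function of $Z$ is a function of $Y$. Since $g$ is spherical, it follows that

$$E\left[2Z'g(X)+\|g(X)\|^2\right]\le0,\qquad X=\theta+Z-v(Z),\tag{2.6}$$

for every $\theta$, every orthogonal $O$ and every Borel map $v:R^p\to OA$. In particular $E\|g(\theta+Z)\|^2\le4p$. Integrating this against $m(\theta)\,d\theta$ shows that $\int m\|g\|^2<\infty$. This justifies the integrations below.

*Step 1: two rules.* There is a bounded Borel map $v_*:R^p\to A$ with $EZ'v_*(Z)\ge p-2$. Indeed, we may maximize $Z'v$ over $A$ if $A$ is compact, and over two sufficiently distant points of $A$ otherwise.

Let $Q$ be a Haar orthogonal matrix and $B$ a Bernoulli variable, with $Q,B,Z$ independent. Put $W=BQv_*(Q'Z)$. The law of $(Z,W)$ is invariant under simultaneous orthogonal transformations, so $EZW'$ is a multiple of $I$. Choose $P(B=1)$ so that

$$EZW'=\kappa I,\qquad\kappa=(p-2)/p.$$

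Given $Q$ and $B$, the vector $H_\theta W$ is a function of $Z$ with values in $H_\theta QA$. Thus, for $\theta\ne0$,

$$E\left[2Z'g(X)+\|g(X)\|^2\right]\le0,\qquad X=\theta+Z-H_\theta W.\tag{2.7}$$

For the second rule, choose $v\in\{0,e\}$ to maximize $Z'g(Y-v)$. Dropping the quadratic term in (2.6) gives

$$E\left[Z'g(Y)+Z'g(Y-e)+\left|Z'\{g(Y)-g(Y-e)\}\right|\right]\le0.\tag{2.8}$$

*Step 2: two priors.* Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi(s)=1-1/s$ for $s\ge2$. With $s=\|x\|$, define

$$\pi_1(x)=s^{2-p}\chi(s/N),\qquad \pi_0(x)=\frac{1+\kappa}{N}\int_s^\infty t^{2-p}\chi'(t/N)\,dt.$$

Both are smooth, with $\|D^j\pi_i\|\le C\tau^{2-p-j}$ for $j\le2$. The function $\pi_0$ is nonincreasing in $s$ and equals $(1+\kappa)Ns^{1-p}/(p-1)$ for $s\ge2N$. Hence

$$\pi_0\ge cN\tau^{1-p}.\tag{2.9}$$

Consider the symmetric matrix field $S(x)=\pi_0I+\pi_1(I-\kappa H_x)$. Its divergence, taken row by row, is

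$$\operatorname{div}S=\left[\frac{d\pi_0}{ds}+(1+\kappa)\frac{d\pi_1}{ds}+2\kappa(p-1)\frac{\pi_1}{s}\right]\frac xs=0.\tag{2.10}$$

The last equality holds because $2\kappa(p-1)=(p-2)(1+\kappa)$. This is where the value $p-2$ enters.

*Step 3: integrating the first rule.* Integrate (2.7) against $f=\eta\pi_1$. For fixed $(Z,W)$, apply Lemma 1 with $h(\theta)=H_\theta W$ on $\|\theta\|\ge N$, cut off smoothly to zero on $\|\theta\|\le N/2$. The cutoff does not alter $h$ on the support of $f$. Since $W$ is bounded, the lemma applies for all large $N$.

Let $f_{Z,W}$ be the resulting density of $X$. By (2.5),

$$E\,Zf_{Z,W}=-\operatorname{div}\{f(I-\kappa H_x)\}+O(\tau^{-2}m),\qquad Ef_{Z,W}=f+O(\tau^{-1}m).$$

The second expression is nonnegative, and for large $N$ it is at least $m/4$ on $\|x\|\ge2N$. Therefore

$$-2\int g'\operatorname{div}\{\eta\pi_1(I-\kappa H_x)\}+\frac14\int_{\|x\|\ge2N}m\|g\|^2\le C\int\tau^{-2}m\|g\|.\tag{2.11}$$

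*Step 4: integrating the second rule.* Integrate (2.8) against $\eta\pi_0$. By Lemma 1 with $h\equiv0$ and $h\equiv e$, the first two terms contribute

$$-2\int g'\nabla(\eta\pi_0)+O\left(\int\tau^{-2}m\|g\|\right).$$

In the third term, substitute $y=\theta+Z$. By (2.9),

$$(\eta\pi_0)(y-Z)\ge cN(1+\|Z\|)^{-p-3}\,\tau(y)^{-1}m(y).$$

Since $Z$ is spherically symmetric, the third term contributes at least

$$cN\int\tau^{-1}m\,\|g(y)-g(y-e)\|\,dy.$$

Now $g(y)$ is a multiple of $y$, and $g(y-e)$ is a multiple of $y-e$. So for almost all $y$,

$$\|g(y)-g(y-e)\|\ge\|g(y)\|\sin\angle(y,y-e)=\|g(y)\|\frac{\|e\|\sin\angle(y,e)}{\|y-e\|}.$$

Here $\|y-e\|\le C\tau(y)$. The functions $\|g\|$, $\tau$ and $m$ are radial, and $\sin\angle(y,e)$ has a positive spherical average. We obtain

$$-2\int g'\nabla(\eta\pi_0)+cN\int\tau^{-2}m\|g\|\le C\int\tau^{-2}m\|g\|.\tag{2.12}$$

*Step 5: conclusion.* By (2.10), $\operatorname{div}(\eta S)=S\nabla\eta$, which has norm at most $C\beta m$. Adding (2.11) and (2.12) yields

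$$(cN-C)\int\tau^{-2}m\|g\|+\frac14\int_{\|x\|\ge2N}m\|g\|^2\le C\int\beta m\|g\|.$$

Fix $N$ large enough that $cN-C\ge2$. For small $\varepsilon$ we have $C\beta\le\tau^{-2}$ on $\|x\|\le2N$. On the complement, use $C\beta\|g\|\le\|g\|^2/4+C^2\beta^2$. What remains is

$$\int\tau^{-p}\eta\,\|g\|\le C^2\int\beta^2m.$$

Let $\varepsilon\to0$. By (2.4) and Fatou's lemma, $g=0$ a.e. □

Symmetry of $g$ can be dropped when the guarantee must hold in every orientation of $A$.

**COROLLARY 1.** *Let $w(A)\ge p-2$. Any shrinkage function that is selection-proof on $QA$ for every orthogonal $Q$ is trivial. In particular, if $A$ is a ball or a sphere, every shrinkage function that is selection-proof on $A$ is trivial.*

**PROOF.** Each function $g_Q(x)=Q'g(Qx)$ is selection-proof on $A$. Let $\bar g=\int g_Q\,dQ$ be the Haar average, set to zero where the integral does not converge absolutely. For any rule, $\int E\|g_Q(Y-\hat v)\|^2dQ\le4p$, so the exceptional set is hit with probability zero.

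By convexity $\bar g$ is selection-proof. It is also spherical, so it is trivial by Theorem 1. Averaging (2.1) over $Q$ for a fixed $v$ now gives $\int E\|g_Q(Y-v)\|^2dQ\le0$. □

## 3. The Stein estimator with a selected target

The function (2.2) may shrink very little, because $N$ may be large. We now show that the usual estimator tolerates about half of the critical width, and that a damped version tolerates nearly all of it, provided the radius of $A$ is small compared with $p$. In this section $p\ge3$.

### 3.1. Risk bounds

Let $d(\theta,A)$ be the distance from $\theta$ to $A$.

**THEOREM 2.** *There is an absolute constant $C_0$ with the following property. Let $g=\alpha g^S$ with $0<\alpha<2$, and put*

$$\gamma=(1-\alpha/2)(p-2)-w(A).$$

(i) *If $\gamma<0$, then $g$ is not selection-proof on $A$.*

(ii) *If $A$ lies in a ball of radius $r$ about $v_0$, and $\gamma\ge C_0r$, then $g$ is selection-proof on $A$. Moreover,*

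$$E_\theta\sup_{v\in A}\|\delta_v-\theta\|^2\le p-\frac{2\alpha(p-2)(\gamma-C_0r)}{\left[r+(\|\theta-v_0\|^2+p+\sqrt p)^{1/2}\right]^2}.\tag{3.1}$$

(iii) *Under the assumptions of* (ii), *if $\hat v$ is a point of $A$ nearest to $Y$, then*

$$R(\theta,\delta_{\hat v})\le p-\frac{2\alpha(p-2)(\gamma-C_0r)}{d(\theta,A)^2+p+\sqrt p}.\tag{3.2}$$

The proof uses three standard facts about $Z$.

- An integrable convex function of $Z$ is at most its mean with probability at least $1/2$ [Kwapień (1994)].
- If $P(Z\in\mathcal K)\ge1/2$, then $P(d(Z,\mathcal K)>t)\le P(Z_1>t)$ for $t\ge0$ [Borell (1975)].
- An $r$-Lipschitz function of $Z$ has variance at most $r^2$, by the Gaussian Poincaré inequality.

**PROOF.** Write $b=p-2$, $a=\alpha b$ and $w=w(A)$, so that $\gamma=b-a/2-w$.

(i) Choose a finite $A_0\subset A$ with $w(A_0)>b-a/2$. For large $\|\theta\|$, on the event $\|Z\|\le\|\theta\|/2$, Taylor's formula gives for $v\in A_0$

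$$L_v=2Z'g(\theta)+\|\theta\|^{-2}\left[a^2-2aZ'H_\theta Z+2aZ'H_\theta v\right]+O\!\left(\|\theta\|^{-3}(1+\|Z\|)^3\right).$$

The complementary event has exponentially small probability, and $g$ is bounded. Hence, as $\|\theta\|\to\infty$,

$$\|\theta\|^2E\max_{v\in A_0}L_v\to2a\{a/2-b+w(A_0)\}>0.$$

For a large fixed $\theta$, the rule that attains this maximum has risk above $p$ at $\theta$.

(ii) Take $v_0=0$. We shall choose $C_0\ge1$, so $\gamma\ge r$. Also $\gamma>0$, since $r=0$ implies $w=0$. Put

$$s_v=\max(\|Y-v\|,\sqrt b),\qquad s=\max(\|Y\|,\sqrt b)+r,\qquad T_v=a/2-Z'(Y-v).$$

Then $s_v\le s\le s_v+2r$, and by (2.1),

$$L_v\le2aT_v/s_v^2.\tag{3.3}$$

We want to replace $s_v$ by the common denominator $s$. This has a cost only where $T_v>0$, so we first bound $T_v$ uniformly in $v$.

The convex function $z\mapsto\sup_{v\in A}z'(v-\theta)$ has mean $w$. Let $\mathcal K$ be the set where it is at most $w$, and let $\xi=d(Z,\mathcal K)$. By the first two facts, $P(\xi>t)\le P(Z_1>t)$. For every $v\in A$,

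$$Z'(v-\theta)\le w+\xi\|v-\theta\|\le w+\xi(s_v+\|Z\|).$$

Since $T_v=a/2-\|Z\|^2+Z'(v-\theta)$ and $s_v\ge\sqrt b$, it follows that

$$T_v\le Us_v-\gamma,\qquad U=\xi+\frac{(b-\|Z\|^2)_++\xi\|Z\|}{\sqrt b}.$$

Because $b\le p\le3b$, the moment $EU^4$ is bounded by an absolute constant.

Next, $0\le s^2-s_v^2\le4rs_v+4r^2$. Thus

$$T_v\,\frac{s^2-s_v^2}{s_v^2}\le\left(U-\frac\gamma{s_v}\right)_+\left(4r+\frac{4r^2}{s_v}\right)\le4rU+\frac{r^2U^2}{\gamma}\le r(4U+U^2).$$

With $M=\sup_{v\in A}Z'v$, inequality (3.3) now gives

$$\sup_{v\in A}L_v\le\frac{2a}{s^2}\left[\frac a2-Z'Y+M+r(4U+U^2)\right].\tag{3.4}$$

As a function of $Y$, $s$ is 1-Lipschitz and at least $\|Y\|$. The identity of Stein (1981) therefore gives

$$E\,s^{-2}Z'Y=E\left[ps^{-2}-2s^{-3}Y'\nabla s\right]\ge bEs^{-2}.\tag{3.5}$$

Since $s\ge\sqrt b$, the ratio $s(Y)/s(\theta)$ and its reciprocal are both at most $1+\|Z\|/\sqrt b$. Hence, with an absolute constant $C$,

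$$(Es^{-4})^{1/2}\le CEs^{-2}.\tag{3.6}$$

Finally, $EM=w$ and $\operatorname{Var}M\le r^2$. By the Cauchy–Schwarz inequality and (3.6),

$$E\,s^{-2}\left[M-w+r(4U+U^2)\right]\le C_0r\,Es^{-2}$$

for an absolute constant $C_0$. Together with (3.4) and (3.5), this shows that

$$E\sup_{v\in A}L_v\le-2a(\gamma-C_0r)Es^{-2}.$$

A noncentral chi-square variable is stochastically larger than a central one. So, for every $v\in R^p$,

$$E\max(\|Y-v\|^2,b)\le\|\theta-v\|^2+p+E(b-\|Z\|^2)_+\le\|\theta-v\|^2+p+\sqrt p.\tag{3.7}$$

Jensen's inequality now yields (3.1).

(iii) Take instead $s=s_{\hat v}=\max(d(Y,A),\sqrt b)$. This is again 1-Lipschitz, so (3.6) holds. Since $\|Y\|\le s+r$ and $s\ge1$, (3.5) holds with $b-2r$ in place of $b$.

By (3.3), $L_{\hat v}\le2as^{-2}(a/2-Z'Y+M)$. As before, $EL_{\hat v}\le-2a(\gamma-C_0r)Es^{-2}$, after enlarging $C_0$. Since $s\le s_v$ for every $v\in A$, (3.2) follows from (3.7) and Jensen's inequality. □

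Because the supremum in (3.1) is inside the expectation, the bound also covers mixtures.

**COROLLARY 2.** *Suppose that $A$ lies in a ball of radius $r$ and*

$$w(A)+C_0r\le(p-2)/2.\tag{3.8}$$

*Then $\int_A\delta^S_v(Y)\,\rho(Y,dv)$ is minimax for every probability kernel $\rho$.*

**PROOF.** By convexity, its loss is at most $\sup_{v\in A}\|\delta_v^S-\theta\|^2$. Apply (3.1) with $\alpha=1$. □

George's theorem allows any locations of the targets but needs special weights. Corollary 2 allows any weights but restricts the width. For instance, George (1986, Section 3.4) remarks that plug-in empirical Bayes weights do not seem to give a minimax estimator in general. For point targets satisfying (3.8), they do.

The diameter of $A$ is at most $\sqrt{2\pi}\,w(A)$. So (3.8) holds whenever $w(A)\le c(p-2)$, for an absolute constant $c>0$. When $r=o(p)$, condition (3.8) agrees to first order with the necessary condition $w(A)\le(p-2)/2$.

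Part (iii) shows that selection is also useful. With $\alpha=1$, the guaranteed gain in (3.2) is the one that the same bound gives for the best fixed target, multiplied by $1-2(w(A)+C_0r)/(p-2)$.

**EXAMPLE 1.** *Many guesses.* If $K$ targets lie within $\lambda\sqrt p$ of a common center, then $w(A)\le\lambda\sqrt{2p\log K}$. For fixed $\lambda$ and any $c<1/(8\lambda^2)$, condition (3.8) holds for large $p$ whenever $\log K\le cp$.

**EXAMPLE 2.** *An arbitrary regression fit.* Let $X$ be a $p\times n$ matrix with columns of unit length, and let $A=\{X\beta:\|\beta\|_1\le\lambda\}$. Then we may take $r=\lambda$, and $w(A)\le\lambda\sqrt{2\log 2n}$. Suppose that

$$\lambda\left(\sqrt{2\log2n}+C_0\right)\le(p-2)/2.$$

Then the Stein estimator centered at $X\hat\beta$ is minimax for every estimate $\hat\beta$ with $\|\hat\beta\|_1\le\lambda$. The estimate may be computed from the same data by any method, continuous or not.

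### 3.2. The best risk at a correct target

Between widths $p/2$ and $p$, Theorem 2 calls for damping the Stein estimator. For balls, no other shrinkage function does better at a correct target, to first order.

Let $R_p(c)$ be the infimum of $R(v,\delta_v)=E\|Z+g(Z)\|^2$ over all shrinkage functions, spherical or not, that are selection-proof on a ball of radius $c\sqrt p$. This ball has width $c\sqrt p\,E\|Z\|\sim cp$.

**THEOREM 3.** *For fixed $c>0$,*

$$\lim_{p\to\infty}\frac{R_p(c)}p=\begin{cases}0,&c\le1/2,\\(2c-1)^2,&1/2\le c\le1,\\1,&c\ge1.\end{cases}$$

**PROOF.** For $c\ge1$ the width is at least $\sqrt{p(p-1)}>p-2$, so $R_p(c)=p$ by Corollary 1.

Let $c<1$ and $0<\alpha<\min(1,2-2c)$. By Theorem 2, $\alpha g^S$ is selection-proof for large $p$. The Stein estimator has risk at most 2 at its target, so

$$E\|Z+\alpha g^S(Z)\|^2\le\{(1-\alpha)\sqrt p+\alpha\sqrt2\}^2.$$

Letting $\alpha$ increase to $\min(1,2-2c)$ gives the upper bound.

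For the lower bound, center the ball at $0$, let $1/2<k<c<1$, and let $g$ be selection-proof. Take $\theta\sim N_p(0,\{1-(1-k)^2\}I)$, independent of $Z$. Then $X=\theta+(1-k)Z$ is standard normal, and $E(Z\mid X)=(1-k)X$.

The event $F=\{k\|Z\|\le c\sqrt p\}$ has probability tending to one. For each $\theta$, use the rule that selects $kZ$ on $F$ and $0$ otherwise. Its minimaxity implies

$$E\|Z+g(X)\|^21_F\le p.$$

Put $\Xi=Z-2(1-k)X$. Then $E\|\Xi\|^2=p$ and $E(\Xi\mid X)=-(1-k)X$. By the Cauchy–Schwarz inequality,

$$E\,\Xi'(Z+g(X))1_F\le p.$$

Put $D=X+g(X)$, so that $E\|D\|^2=R(v,\delta_v)\le p$. We have $E\|Z+g(X)\|^2\le9p$ and $E\|\Xi\|^21_{F^c}=o(p)$. So the indicator can be removed at a cost $o(p)$, uniformly in $g$. Thus

$$p+o(p)\ge E\,\Xi'(Z-X+D)=p+(1-k)\{(2k-1)p-EX'D\}.$$

Since $EX'D\le(pE\|D\|^2)^{1/2}$, we get $E\|D\|^2\ge(2k-1)^2p-o(p)$. Let $k$ increase to $c$. □

## 4. The general case

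We now allow targets that are affine subspaces in arbitrary position. For a subspace $V$ of codimension $q\ge3$, with projection $P_V$, put

$$u_V=\min\left\{1,\frac{q-2}{\|Y-P_VY\|^2}\right\},\qquad\delta_V^S=Y-u_V(Y-P_VY),\qquad G_V=(q-2)u_V.$$

Points are the case $q=p$. When $u_V<1$, $G_V$ is the unbiased estimate of the risk reduction of $\delta^S_V$. Write $L_V=\|\delta_V^S-\theta\|^2-\|Y-\theta\|^2$.

If all the targets are translates of one subspace, Theorem 2 applies in its orthogonal complement, with $q$ in place of $p$. Otherwise, selection among these estimators can always break exact minimaxity.

To see this, let $V_1$ and $V_2$ not be translates of each other. Let $Q_k$ project onto the directions orthogonal to $V_k$, and put $c_k(x)=(q_k-2)Q_kx/\|Q_kx\|^2$. The ranges of $Q_1$ and $Q_2$ differ, so $c_1(x)\ne c_2(x)$ for some $x$ at which both are defined. At $\theta=tx$ with $t\to\infty$,

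$$t\,E\max(L_{V_1},L_{V_2})\to2E\max\{-Z'c_1(x),-Z'c_2(x)\}>0.$$

The damage is nevertheless limited, because Stein's inequality $EL_V\le0$ has an exponential form. For $0<t<1$, define

$$h_q(t)=\frac2t\left[\log(1+t)+\frac{\log(1-t^2)}{q-2}\right]-1-t.$$

**THEOREM 4.** *For every affine subspace $V$ of codimension $q\ge3$, every $\theta$ and every $0<t<1$,*

$$E_\theta\exp\left\{\frac t2\left(L_V+h_q(t)G_V\right)\right\}\le1.\tag{4.1}$$

*In particular $E_\theta e^{L_V/8}\le1$, and $E_\theta e^{L_V/4}\le1$ if $q\ge12$.*

**PROOF.** We replace integration by parts by a change of variables, the finite-dimensional case of the formula of Ramer (1974). Write $\delta_V^S(y)=y+g(y)$ and $u=u_V$.

The map $y\mapsto y-tg(y)$ preserves $P_Vy$ and the direction of $y-P_Vy$. It sends the distance $d$ from $V$ to $(1+t)d$ if $d^2\le q-2$, and to $d+t(q-2)/d$ otherwise. It is therefore a bi-Lipschitz bijection. Its Jacobian $J$ equals $(1+t)^q$ in the first region and $(1+tu)^{q-1}(1-tu)$ in the second.

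Changing variables in the integral of the normal density gives

$$1=E\left[J\exp\left(tZ'g-\tfrac12t^2\|g\|^2\right)\right]=E\exp\left\{\tfrac t2L_V-\tfrac12t(1+t)\|g\|^2+\log J\right\}.$$

The function $(q-1)\log(1+tu)+\log(1-tu)$ is concave in $u\in[0,1]$ and vanishes at $0$. So in both regions

$$\log J\ge u\left[(q-1)\log(1+t)+\log(1-t)\right].$$

Also $\|g\|^2\le G_V$. These two bounds give (4.1).

Finally, $h_q(t)$ increases with $q$, and direct evaluation gives $h_3(1/4)>0.018$ and $h_{12}(1/2)>0.006$. □

Thus, in every dimension $p\ge3$ and at every $\theta$, the loss of the Stein estimator exceeds that of $Y$ by more than $8x$ with probability at most $e^{-x}$. The passage from such a bound to selection bias is the device of Russo and Zou (2020).

**COROLLARY 3.** *Let $\hat V$ be an affine subspace of codimension at least 3, chosen from the data by any measurable, possibly randomized, rule. Let $I_\theta$ be the mutual information between $\hat V$ and $Y$, in natural units. Then*

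$$R(\theta,\delta^S_{\hat V})\le p+8I_\theta,\qquad R(\theta,\delta^S_{\hat V})\le p-\tfrac12E_\theta G_{\hat V}+16I_\theta.\tag{4.2}$$

*The constant 8 may be replaced by 4 if the codimension is always at least 12.*

**PROOF.** Suppose that $Ee^{F(V,Y)}\le1$ for every fixed $V$. Apply the Donsker–Varadhan inequality to the joint law of $(\hat V,Y)$ and the product of its marginals. It gives $EF(\hat V,Y)\le I_\theta$.

Take $F=L_V/8$, $F=L_V/4$ or $F=(L_V+G_V/2)/16$. The last choice is allowed by (4.1), because $h_3(1/8)>1/2$. □

When $I_\theta=0$, (4.2) recovers the minimaxity of the Stein estimator. When there are $K$ candidates, $I_\theta\le\log K$.

The order $\log K$ cannot be improved uniformly in $p$. Fix $K\ge2$ and put $\lambda=E\max_{k\le K}Z_k$. Take $\theta=0$ and the point targets $v_k=(p/\lambda)e_k$, where the $e_k$ are coordinate vectors. As $p\to\infty$, (2.1) gives $L_{v_k}\to2\lambda Z_k-\lambda^2$ in probability. The convergence also holds in mean: $|L_{v_k}|\le C(1+|Z_k|+\|Z\|^2/p)$ on $\{\|Z\|\le p/(2\lambda)\}$, and the complement contributes an exponentially small amount. So the excess risk of the worst rule tends to $\lambda^2$, which is asymptotic to $2\log K$ for large $K$.

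**EXAMPLE 3.** *Shrinkage towards a selected linear model.* Let $\hat V$ be chosen in any way from $K\ge2$ linear subspaces, each of codimension at least $q\ge3$. Then $G_{\hat V}\ge(q-2)^2/\max(\|Y\|^2,q-2)$. By (4.2) and Jensen's inequality, $\delta^S_{\hat V}$ has risk below $p$ whenever

$$\|\theta\|^2+2p<\frac{(q-2)^2}{32\log K}.$$

Elsewhere its risk is at most $p+8\log K$. If $q\ge p/2$ and $\log K=o(p)$, the region of improvement eventually contains every $\theta$ with $\|\theta\|^2/p$ below any fixed bound.

## 5. The case of nonnormal errors

Let $p\ge3$, and let $Z$ in (1.1) be spherically symmetric, with $EZZ'=I$ and all moments finite. Define $w(A)$ by (1.3) using this $Z$, and read "minimax" as "has risk at most $p$ everywhere."

For $p\ge3$, the arguments of Sections 2.1 and 2.2 use only these properties of $Z$. So Theorem 1 and Corollary 1 hold unchanged, and the threshold is again $p-w(A)>2$. The results of Sections 3 and 4 are proved here only for normal errors, and the scale of the errors is assumed known throughout.

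## References

BERK, R., BROWN, L., BUJA, A., ZHANG, K. and ZHAO, L. (2013). Valid post-selection inference. *Ann. Statist.* **41** 802–837.

BHAGWAT, P., STRAWDERMAN, W. E. and GEORGE, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BOCK, M. E. (1982). Employing vague inequality information in the estimation of normal mean vectors. In *Statistical Decision Theory and Related Topics III* **1** 169–193. Academic, New York.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

GEORGE, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14** 188–205.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

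KURIKI, S. and TAKEMURA, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* **75** 79–111.

KWAPIEŃ, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9* 271–272. Birkhäuser, Boston.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

PERLMAN, M. D. and CHAUDHURI, S. (2012). Reversing the Stein effect. *Statist. Sci.* **27** 135–143.

RAMER, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15** 166–187.

RUSSO, D. and ZOU, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* **66** 302–323.

SRINATH, K. P. and VENKATARAMANAN, R. (2018). Cluster-seeking James–Stein estimators. *IEEE Trans. Inform. Theory* **64** 853–874.

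STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TIBSHIRANI, R. J. and ROSSET, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114** 697–712.
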